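# Instance-Optimal Regret for Decentralized Asynchronous Multi-player Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-player bandits in which $M$ players enter and leave at arbitrary times, at most $m$ are active together, and there is no global clock. For $K\ge 2m$ arms, Fan, Zhao, Li and Wang (2025) proved a regret bound with main terms $m^{3/2}M\sqrt{T\log T}$ and $mKM\log T/\Delta^2$. We give an algorithm that works for every $m\le K$ and has regret
$$16\sqrt{\Gamma MT}+O\!\left(m^2KM\log T/\Delta\right),$$
where $\Gamma\le (m+1)/2$ is an explicit function of the arm means. The algorithm knows neither $M$ nor the means. Conversely, for every mean vector and every $M\ge2m$, any algorithm has regret at least $\frac16\sqrt{\Gamma MT}-4mM$ on some schedule. The leading term is therefore optimal on every reward instance, up to an absolute constant. When arrivals and departures are well separated in time, we also determine the exact leading constant.

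## 1 Introduction

In a multi-armed bandit, a player repeatedly chooses among $K$ arms with unknown mean rewards. The multi-player version (MP-MAB) models devices that share radio channels: players who choose the same arm collide and receive nothing. If all players start together and stay until the end, they can encode messages in collisions and achieve logarithmic regret (Boursier and Perchet, 2019; Wang et al., 2020).

The problem is harder when players come and go. Rosenski et al. (2016) and Hanawal and Darak (2018) obtained square-root regret using a known gap, together with a global clock or an extra sensing capability. Fan et al. (2025) removed these requirements. For $m\le K/2$, their algorithm ACE has regret
$$O\!\left(m^{3/2}M\sqrt{T\log T}+\frac{mKM\log T}{\Delta^2}+m^2KM\log T+(mKM)^2\right).\tag{1}$$
The first term pays for detecting departures and dominates over long horizons. They give no lower bound. Appendix A discusses further related work.

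### 1.1 Our Contribution

We determine the cost of departures as a function of the arm means.

- **Upper bound (Theorem 1).** Our algorithm, **Rotate and Check (RAC)**, has leading term $16\sqrt{\Gamma MT}\le14\sqrt{mMT}$. This improves the first term of (1) by a factor of order at least $m\sqrt{M\log T}$. The remaining term scales as $1/\Delta$ and never exceeds the order of the second term of (1). The condition $m\le K/2$ is removed.
- **Lower bound (Theorem 2).** The rate $\sqrt{\Gamma MT}$ is necessary for each mean vector, even if the players know the means and have a global clock.
- **Exact constant (Theorem 3).** On well-separated schedules, the minimax regret is $(2+o(1))\sqrt{\Gamma^\circ MT}$ for an explicit $\Gamma^\circ$. For $m=2$ this equals $(1+o(1))\sqrt{(\mu_1^2-\mu_2^2)MT}$.

There are two difficulties.

(i) To avoid logarithmic factors, a single missing collision must reveal a departure. This requires exact synchronization, although any protocol can be interrupted. RAC uses meetings that may fail but, with high probability, never deliver a wrong message.

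(ii) Colliding with the owner of a good arm is expensive, and so is leaving that arm empty. RAC rotates players through the arms. A player who has just been checked takes the best arm and then moves down. Each check sacrifices only the two worst arms in use.

## 2 Preliminaries

We use the model of Fan et al. (2025), with $K\ge3$ arms, $M$ players and $T\ge2$ steps. Each player is active during one interval of steps. These intervals form the *schedule*, which is fixed in advance and unknown to the players. A player can count her own steps but does not know the global time.

At each step, every active player pulls an arm and observes whether she collided. If she is alone on arm $k$, she receives an independent reward in $[0,1]$ with mean $\mu_k$. Otherwise she receives $0$. Players use common names for the arms and have only private randomness. For the analysis, we index the arms so that $\mu_1>\dots>\mu_K$. With $m_t$ active players at step $t$, the regret is
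$$R(T)=\sum_{t\le T}\sum_{k\le m_t}\mu_k-\mathbb E[\text{total reward}].$$
We measure the regret of a step using the means of the collision-free pulls, so it lies in $[0,m_t]$.

**Assumption 1.** There is a known $m$ with $2\le m\le K$ such that $m_t\le m$ for all $t$.

Let $\Delta=\min_{k\le \min(m,K-1)}(\mu_k-\mu_{k+1})$, so that $m\Delta\le2$. For $2\le n\le m$, define
$$c_n=\mu_{n-1}+\mu_n,\qquad G_n=\frac1n\sum_{i\le n}i(\mu_i-\mu_n),\qquad W_n=\mu_1-\mu_n+G_n,$$
$$\boxed{\ \Gamma=\max_{2\le n\le m}c_nW_n.\ }$$
Since $W_n\le\frac{n+1}2(\mu_1-\mu_n)$, we have $\Gamma\le\frac{m+1}2(\mu_1^2-\mu_m^2)$. The value $(m+1)/2$ is approached as $\mu_1,\dots,\mu_{m-1}\to1$ and $\mu_m\to0$.

A *change time* is a step whose set of active players differs from that of the previous step. We also count $1$ and $T+1$, so there are at most $2M+2$ change times.

## 3 Algorithm

Players meet, elect a leader, and receive a *plan* from her. They execute the plan until it ends or something unexpected happens, and then call a new meeting.

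### 3.1 Notations

Three fixed arms are named the *door*, the *desk* and the *bench*. To *rest* is to pull the bench. To *try* an arm is to pull it with probability $1/m$ and otherwise rest. A *success* is a collision-free pull of the arm being tried.

Every message has a fixed length $b=O(K\log T)$, which suffices for the contents specified below. Set $\theta=1/10$ and
$$\Lambda=\lceil20\ln T\rceil,\quad w=24m\Lambda,\quad V=2(w+b+K\Lambda),$$
$$U=2w+3m(V+w),\quad H=2U,\quad D=7mH.$$
Thus $D=O(m^2K\log T)$. For estimation, a player replaces each reward $x$ by a private Bernoulli$(x)$ draw. Her *age* is the number of steps for which she has been active, including the current one.

**Algorithm 1: RAC, for one player.** Input: $K,m,T$.

1. **Call.** Pull the door for $H$ steps.
2. **Wait.** Try the door until the first success. That step is the player's *entry*.
3. **Test.** Try the door for $w$ more steps. With fewer than $\Lambda$ successes, go to line 1. Otherwise the player is *admitted*.
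4. **Meet.** Follow Section 3.2, which ends $U$ steps after the entry. Without a well-formed plan, go to line 1.
5. **Execute.** Follow the plan. Go to line 1 when it ends, or as soon as the observed collision indicator differs from the one it predicts.

### 3.2 Meeting Phase

An admitted player rests for $w$ steps. She then goes through $3m$ *windows* of $V$ steps, each followed by $w$ steps of rest. Within a window she rests unless instructed otherwise.

- **Sweep (one window).** She pulls independent uniformly random arms.
- **Ranking (windows $r=1,\dots,m$).** If unranked, she tries the desk during the first $V-w$ steps. On a success she takes rank $r$ and stays on the desk until the window ends. Rank 1 is the leader.
- **Reports (windows $r=2,\dots,m$).** Rank $r$ sends her age to the leader.
- **Inspection (one window).** The leader pulls the door once. If there is no collision, she issues a plan. Its $n$ *members* are herself and the players whose reports she received.
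- **Delivery (windows $r=2,\dots,m$).** If rank $r$ is a member, the leader sends her the plan and her index in $[n]$.

To transmit a message $x$, the receiver stays on the desk for her whole window. The sender rests for $w$ steps and then plays the word $1x1$, using the desk for 1 and the bench for 0. The receiver accepts if she collides exactly $b+1$ steps after her first collision. That first collision also tells her the sender's clock.

The plan starts at the step $t_0$ that comes $U+1$ steps after the leader's entry. Recipients shorten or extend their final rest accordingly.

A plan consists of *ordinary steps*, in which members pull distinct arms, and *checks*. In a check, exactly two members share an arm, and that arm is never the door.

### 3.3 Exploration Phase

An exploration plan has a level $h\ge0$ and a candidate set $\mathcal C$. Put $\varepsilon_h=2^{-h}/m$ and $N_h=\Lambda/\varepsilon_h^2$. A player who completes the plan replaces her *record* by $(n,h,\mathcal C,\nu)$. Here $\nu_k$ is the average of her first $N_h$ collision-free samples of $k\in\mathcal C$ in that plan.

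If the leader has no record with the current $n$, she issues a level-0 plan with $\mathcal C=[K]$. The members cycle through all arms at distinct offsets for $KN_0$ ordinary steps.

Otherwise, let $\mathcal B$ consist of the $n$ best arms in her record, with estimates $\nu_{(1)}\ge\dots\ge\nu_{(n)}$. Let
$$\mathcal C'=\{k\in\mathcal C:\nu_k\ge\nu_{(n)}-2\varepsilon_h\}.$$

**Condition 1.** $\mathcal C'=\mathcal B$, and $\nu_{(i)}-\nu_{(i+1)}\ge2\varepsilon_h/\theta$ for all $i<n$.

If Condition 1 holds, she issues an exploitation plan. If it fails, she issues a plan of level $h+1$ with candidate set $\mathcal C'$. For $k\in\mathcal B$ let $\mathcal S_k=\mathcal B$. For $k\in\mathcal C'\setminus\mathcal B$, obtain $\mathcal S_k$ by replacing the last arm of $\mathcal B$ with $k$. The members play the $n$ cyclic assignments of each $\mathcal S_k$, and repeat this $N_{h+1}$ times.

In a level-$h$ plan with $n\ge2$, a check is inserted after every $1/\varepsilon_h$ ordinary steps. The checks cycle through the pairs $(1,2),\dots,(n,1)$. The pair shares one of its two previous arms, and the other members repeat theirs.

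### 3.4 Exploitation Phase

An exploitation plan has no scheduled end. If $n=1$, the member keeps pulling the arm in $\mathcal B$.

For $n\ge2$, the leader computes $\hat c,\hat W$ by substituting $\nu_{(i)}$ for $\mu_i$ in $c_n,W_n$. The plan contains the ordered list $\mathcal B$, the members' ages, a seed, and
$$\kappa=\tfrac14\sqrt{\hat c/\hat W},$$
rounded to relative error $10^{-3}$. Let $a_1(t)\le\dots\le a_n(t)$ be the members' ages at step $t$, computed as if nobody had left. Define
$$\lambda_t=\max_{i\le n}\frac{i}{a_i(t)},\qquad L_t=\max\left\{2,\ \min\left\{\frac{\kappa}{\sqrt{\lambda_t}},\ \frac{t-t_0+1}{2n}\right\}\right\}.$$

Members are placed in *positions* $1,\dots,n$ by a uniformly random permutation. At step $t$, one of the following happens.

- With probability $1-1/L_t$, the step is ordinary, and position $i$ pulls the $i$-th arm of $\mathcal B$.
- With probability $1/L_t$, the step is a check between position $n$ and a uniformly random other position. They share one of the last two arms of $\mathcal B$. The others take the first $n-2$ arms in order of position. Afterwards position $n$ moves to position 1, and every other position $i$ moves to $i+1$.

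These random choices are read from a table with $T^{11}$ entries. The seed is a uniform index into the table, drawn privately by the leader. We first analyze a table whose entries are independent sequences of uniform variables. Appendix B.5 then fixes one table, depending only on $(K,m,T)$, for all instances and schedules. Hence no shared randomness is assumed.

**Remark 1.** The quantity $\lambda_t$ is a local arrival rate. It takes the place of the unknown ratio $M/T$.

## 4 Theoretical Analysis

**Theorem 1.** There is an absolute constant $C$ such that, for every instance and every schedule satisfying Assumption 1, RAC has
$$R(T)\le16\sqrt{\Gamma MT}+C\,\frac{m^2KM\log T}{\Delta}.$$

*Proof sketch.* The full proof is in Appendix B. Steps with no active player have no regret and are ignored. A step is *regular* for a plan if all active players are executing that plan. It is *irregular* if some active player is executing no plan.

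On a good event of probability at least $1-T^{-2}$, two plans never run together. Let $\mathsf A,\mathsf B,\mathsf C$ be the expected regret incurred on this event in irregular steps, regular exploration steps and regular exploitation steps, respectively. Then
$$R(T)\le\mathsf A+\mathsf B+\mathsf C+1.\tag{2}$$

Once the active set stops changing, a call leads to a common plan within $D$ steps. This controls $\mathsf A$.

**Lemma 1.** $\mathsf A=O\big(m^2KM\log T/(\theta\Delta)\big)$.

Exploration at accuracy $\varepsilon$ takes time proportional to $\varepsilon^{-2}$, but uses arm sets whose regret is proportional to $\varepsilon$.

**Lemma 2.** $\mathsf B=O\big(m^2KM\log T/(\theta\Delta)\big)$.

During exploitation, checks cost $c_n/L_t$ per step. A potential argument shows that each departure costs at most $9W_nL_t$, even if many players leave together. The choice of $\lambda_t$ balances the two totals.

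**Lemma 3.** $\mathsf C\le16\sqrt{\Gamma MT}+O(m^3KM\log T)$.

The theorem follows from (2) and $m\Delta\le2$. ∎

**Theorem 2.** Fix any means, any $2\le m\le K$, any $M\ge2m$ and any $T$. For every algorithm, there is a schedule with at most $M$ players that satisfies Assumption 1 and has
$$R(T)\ge\tfrac16\sqrt{\Gamma MT}-4mM.$$
This holds even if the players know the means and $M$, and have identities, a global clock and shared randomness.

Thus, for each fixed reward instance, the minimax regret over schedules is $\Theta(\sqrt{\Gamma MT})$ when $M\ge2m$ and $M\log^2T=o(T)$. The implied constants are absolute. The worst instances give $\Theta(\sqrt{mMT})$.

Call a schedule *$\delta$-separated* if its change times in $[T]$ are at least $\delta$ apart and each departure is the only change at its step. Define
$$G_n^\circ=\frac1n\sum_{i\le n}\left(\left\lceil\frac i2\right\rceil-\frac12\right)(\mu_i-\mu_n),\qquad\Gamma^\circ=\max_{2\le n\le m}c_nG_n^\circ.$$

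**Theorem 3.** Fix $K$, $m$ and the means. As $T\to\infty$, suppose that $M\to\infty$, $M\log^2T=o(T)$, $\sqrt{T/M}=o(\delta)$ and $\delta=o(T/M)$. The minimax regret over $\delta$-separated schedules with at most $M$ players, under Assumption 1, is
$$(2+o(1))\sqrt{\Gamma^\circ MT}.$$
The upper bound is attained by a variant of RAC that knows $M$ but not the means. The lower bound holds with all the extra information allowed in Theorem 2.

Theorems 2 and 3 are proved in Appendix C.

## 5 Limitations and Future Work

The exact constant for unrestricted schedules remains open, and we do not claim that the logarithmic term is optimal. Unlike ACE, RAC relies on common arm names and on a polynomial-size table whose existence is proved probabilistically. An explicit small replacement for the table would be useful. The protocol constants are large, and we report no experiments.

## Appendix A. Related Work

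Boursier and Perchet (2024) survey MP-MAB. The closest results that allow departures are listed below. The notation $\tilde O$ hides logarithms and polynomial factors in $K$, $m$ and $1/\Delta$. The first two rows are high-probability bounds.

| Work | Additional requirements | Leading term |
|---|---|---|
| Rosenski et al. (2016) | Global clock; known bounds on $\Delta$ and $M$; restricted change times | $\tilde O(\sqrt{MT})$ |
| Hanawal and Darak (2018) | Global clock or sensing without colliding; known bounds on $\Delta$ and $M$ | $\tilde O(\sqrt{MT})$ |
| Fan et al. (2025) | $m\le K/2$ | $96m^{3/2}M\sqrt{T\ln T}$ |
| This paper | Common arm names | $16\sqrt{\Gamma MT}$, optimal up to an absolute constant |

Bande and Veeravalli (2018) obtain sublinear regret through restarts when the number of changes is limited. Boursier and Perchet (2019) also treat arrivals without departures. Richard et al. (2024) and Arroues-Paykin et al. (2026) study a different model, in which players are activated at random in each step.

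Several of our tools come from earlier work. Ranking is a form of musical chairs (Rosenski et al., 2016). Collision messages and elimination follow Boursier and Perchet (2019), and leaders were used by Wang et al. (2020). Mahesh et al. (2022) resynchronize after disruptive collisions, and Fan et al. (2025) probe for departures at a low rate.

Outside bandits, the square-root trade-off between checking and undetected failure is classical (Barlow et al., 1963; Keller, 1974). Random partners appear in failure detectors (Gupta et al., 2001). Our door resembles the waiting room of Szymanski (1988), and the table argument adapts Newman (1991).

## Appendix B. Proof of Theorem 1

We may assume $K,M\le T$, since otherwise the bound $R(T)\le mT$ suffices. Sections B.1–B.3 hold for every $\theta\in(0,1/10]$.

A step $t$ is *calm* if $[t-D,t+D]$ contains no change time. Only $O(MD)$ steps are not calm. A plan is *clean* if its members are exactly the players active at its start and all of them begin executing it.

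### B.1 The good event

A *violation* is a failure of one of the following statements.

- **E1.** If $j$ enters while $j'$ is waiting, then $j$ does not collect $\Lambda$ test successes while $j'$ remains in that wait.
- **E2.** If a player tries an arm for $w$ consecutive steps, then in at least $\Lambda$ of them she pulls it and no other player trying it does.
- **E3.** A player who executes a correctly received plan throughout another player's sweep collides with the sweeper in an ordinary step.
- **E4.** For all $j,k,t,N$, the average of $j$'s first $N$ collision-free samples of $k$ from step $t$ on, if they exist, is within $\sqrt{\Lambda/N}$ of $\mu_k$.
- **E5.** All seeds drawn are distinct.

**Lemma 4.** The probability of a violation is at most $T^{-2}$.

*Proof.* We bound the probability that each statement is the first to fail.

In E1, at each step the two players have equal conditional success probabilities and cannot both succeed. So each triple $(j,j',t)$ fails with probability at most $2^{-\Lambda}$.

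In E2, each step qualifies with conditional probability at least $\frac1m(1-\frac1m)^{m-1}\ge\frac1{em}$. By Chernoff's bound, each case fails with probability at most $e^{-\Lambda}$.

In E3, at least half of the $V$ steps are ordinary in an exploration plan. In an exploitation plan, each step is ordinary with conditional probability at least $1/2$. The sweeper hits with probability $1/K$ per step, so each case fails with probability at most $e^{-V/(2K)}\le e^{-\Lambda}$.

Each case of E4 fails with probability at most $2e^{-2\Lambda}$, by Hoeffding's inequality.

Each of E1–E4 has at most $T^4$ cases. At most $T^2$ seeds are drawn, so E5 fails with probability at most $T^{-7}$. A union bound finishes the proof. ∎

The *good event* is that there is no violation. We assume it in B.2 and B.3. The conclusions of Lemmas 5 and 7 about the run up to a given step use only the absence of violations up to that step.

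### B.2 Meetings

**Lemma 5.** The entries of admitted players split into groups, called meetings. If $f$ is the first entry of a meeting, then its entries lie in $[f,f+w]$ and the next meeting begins after $f+H$. Each meeting has the following properties.

(i) Whenever an admitted player is in a window after the sweep, every active player not admitted to this meeting is in a call scheduled to cover step $f+H$.

(ii) At most one plan is issued. Every recipient learns it and its start $t_0\le f+H$ correctly. Every player active at the inspection is a member.

(iii) An issued plan is clean if $(f+w,t_0]$ contains no change time. If $(f+w,f+H]$ contains none, a plan is issued exactly when all active players are admitted.

*Proof.* Let an admitted player enter at $f$. Nobody is calling at $f$, because her pull is collision-free. By E1, every other player waiting at $f$ enters or leaves by $f+w$. Any further entry requires a complete call that begins after $f$. Hence there is no entry in $(f+w,f+H]$, which gives the grouping. A meeting is over by $f+w+U+1\le f+H$. We prove (i)–(iii) by induction over meetings.

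(i) A non-admitted player who was waiting or testing at $f$ fails her test by $f+2w$. A player who was executing a plan at $f$ has stopped by the end of any completed sweep, by E3. A player who arrives after $f$ begins by calling. In each case the call begins after $f$, so it is scheduled to cover $f+H$.

(ii) By (i), only admitted players use the desk after the sweep. Their clocks differ by at most $w$, so windows with different indices never overlap.

A player who takes rank $r$ stays on the desk until all others have stopped trying for that rank, unless she leaves. So no two active players share a rank. By E2, if a player finishes a ranking window unranked, another player took that rank. There are at most $m$ admitted players, since all are active at $f+w$. Hence everyone who completes the ranking windows has a rank.

In a transmission, only the sender and the receiver use the desk. Since $V\ge2w+b+2$, the word lies inside the receiver's window. If the sender leaves early, the final 1 is missing and the receiver does not accept. Thus accepted messages and clocks are correct.

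If the inspection is collision-free, nobody is calling. By (i), every player active at that time is admitted. Each is therefore the leader or has delivered a report.

(iii) Without changes, a leader exists and every transmission is completed. By (i), the inspection collides exactly when some active player is not admitted. ∎

In particular, all execution of one plan stops before the next plan starts.

**Lemma 6.** Suppose that a player is calling or waiting at $t$ and that $(t,t+D)$ contains no change time. Then a clean plan starts in $(t,t+D)$.

*Proof.* We first record an observation.

(∗) Suppose that at some step every player who is not executing a plan is waiting, and that nobody stops executing during the $2w$ steps starting there. Then all the waiting players enter within $w$ steps and are admitted to one meeting.

Indeed, an executing player who collided on the door would stop, and no sweep begins in these $2w$ steps. So, until a test fails, every step counted by E2 is a success. All the waiting players therefore enter within $w$ steps, and no test can be the first to fail.

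*Step 1: some admitted entry lies in $[t,t+(3m+4)H]$.* Suppose not. During $[t+H,t+(3m+4)H]$, nobody is past the test in a meeting, no plan starts, and at least one player is not executing. At most $m$ players stop executing in this period. Hence some subinterval of length $3H$ contains no such stop.

A call begins in the first $H+2w+1$ steps of this subinterval. Otherwise nobody is calling after the first $H$ steps, so by E2 a non-executing player completes a test within $2w$ more steps. That test fails by assumption, and she calls.

Nobody enters during a call. So $w$ steps after this call begins, nobody is testing. Within $H$ further steps, the last call ends and all non-executing players are waiting. Since $2H+5w+2\le3H$, observation (∗) gives a contradiction.

*Step 2.* Let $f$ be the first entry of the meeting found in Step 1. Then $f+w\ge t$. If all active players are admitted, Lemma 5(iii) gives a clean plan by $f+H$.

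Otherwise no plan is issued, and everyone is calling at $f+H$. Everyone is then waiting at some step no later than $f+2H$. By (∗), all are admitted to the next meeting, and a clean plan starts by $f+3H\le t+(3m+7)H<t+D$. ∎

A player who is not executing a plan was calling or waiting at most $H$ steps earlier, and has not executed since. Lemma 6 therefore has the following consequence.

**(P)** If $t$ is calm and some active player is not executing a plan at $t$ or at $t+1$, then a clean plan starts in $(t,t+D]$.

### B.3 Exploration and irregular steps

**Lemma 7.**

(i) Every record satisfies $[n]\subseteq\mathcal C$ and $|\nu_k-\mu_k|\le\varepsilon_h$ on $\mathcal C$.

(ii) Each set $\mathcal S_k$ used at level $h\ge1$ has regret at most $8n\varepsilon_h$.

(iii) Every level used has $\varepsilon_h>\theta\Delta/8$.

(iv) An exploitation plan lists arms $1,\dots,n$ in order. For $n\ge2$, the ratios $c_n/\hat c$ and $W_n/\hat W$ lie in $[1-\theta,1+\theta]$.

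(v) There are $O(M)$ plans of each level and $O(M)$ exploitation plans. In total there are $O(M/(\theta m\Delta))$ plans.

*Proof.* Write $\varepsilon$ for the accuracy of the leader's record.

(i) Accuracy follows from E4. The set $\mathcal B$ contains an arm of mean at most $\mu_n$, so $\nu_{(n)}\le\mu_n+\varepsilon$. Thus $[n]\subseteq\mathcal C$ implies $[n]\subseteq\mathcal C'$, and induction applies.

(ii) The estimated value of $\mathcal S_k$ is within $2\varepsilon$ of that of $\mathcal B$. Its true regret is at most $2\varepsilon+2n\varepsilon$, and $\varepsilon=2\varepsilon_h$.

(iii) If $\varepsilon\le\theta\Delta/4$, then $\Delta-2\varepsilon\ge2\varepsilon/\theta>2\varepsilon$, so Condition 1 holds. Also $\varepsilon_0\ge\Delta/2$.

(iv) Condition 1 and (i) give $\mathcal B=[n]$. Each consecutive gap has error at most $2\varepsilon$, which is at most $\theta$ times its estimate. The quantity $W_n$ is a nonnegative combination of these gaps. Finally, $|\hat c-c_n|\le2\varepsilon\le\theta\hat c$.

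(v) Among the plans that start between two consecutive change times, all but possibly the first are clean, by Lemma 5(iii). A clean exploitation plan lasts until the next change. A clean exploration plan that is followed by another plan in the same interval is completed by all members. Its successor therefore has the next level or is an exploitation plan. So each level, and exploitation, occurs at most twice per interval. By (iii), the largest level satisfies $h+1\le2^h<8/(\theta m\Delta)$. ∎

**Proof of Lemma 1.** By (P), every calm irregular step lies within $D$ steps before the start of a plan. By Lemma 7(v), there are $O(MD/(\theta m\Delta))$ irregular steps. Each costs at most $m$. ∎

**Proof of Lemma 2.** First consider regular steps with all members present. A level-0 plan costs $O(m^3K\Lambda)$. A plan of level $h\ge1$ has at most $mKN_h$ ordinary steps and $\varepsilon_hmKN_h$ checks. By Lemma 7(ii), it costs at most $9m^2K\Lambda/\varepsilon_h$. Summing with Lemma 7(iii) and (v) gives the claimed order.

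Now let $t$ be a regular step at which a member has left. Every cyclically adjacent pair is checked in any $P=\lceil16m/(\theta\Delta)\rceil$ consecutive steps of the plan. Suppose that $[t-P-H,t]$ contains no change time. The missing member attended the meeting, so the plan started before $t-P$. All steps in $[t-P,t]$ are then regular. Some adjacent pair has one present and one absent member, and its check would have stopped the present member before $t$. This is a contradiction.

Hence there are $O(M(P+H))$ such steps, and each costs at most $m$. ∎

### B.4 Exploitation

Regular steps of an exploitation plan with $n=1$ have no regret. Fix a plan with $n\ge2$ that starts at $t_0$, before any violation. Write $g_i=\mu_i-\mu_n$.

A position is *vacant* if its owner has left or never began the plan. Let $\mathcal V_t$ be the set of vacant positions, and put $d_t=|\mathcal V_t|$. A check is *mixed* if exactly one of its two positions is vacant.

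Call a step $t\in[t_0,T]$ *live* if $d_t<n$ and $[t_0,t)$ contains neither the end of a completed sweep nor a calm mixed check.

On the good event, every regular step of the plan is live. Indeed, a completed sweep stops all execution. After a calm mixed check, (P) applies: either the step was already irregular, or the present partner misses her collision and stops. Some active player then stays outside this plan until a new one starts.

Let $\mathcal J$ be the set of members $j$ who begin the plan and whose first absent step $t_j$ is live. Let $N$ count the live steps that are not calm. Let $Y$ be the regret on calm live steps that are regular for this plan.

**Lemma 8.** Conditionally on the history before $t_0$,
$$\mathbb E Y\le\mathbb E\Big[\sum_{t\text{ live}}\frac{c_n}{L_t}+9W_n\sum_{j\in\mathcal J}L_{t_j}\Big]+O(m^2+m\,\mathbb EN).$$

*Proof.* We do not condition on the good event here. The plan's table entry has not been used before, so it is independent of the history.

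From $t_0$ on, reveal the run with the members who began the plan named only by their initial positions. Reveal a member's identity when she leaves. Until she completes another sweep, her behavior depends only on her position, the common plan, new observations and fresh randomness. Hence all assignments of the remaining identities to the remaining positions give the revealed history the same likelihood. A departing member's position is therefore uniform among the non-vacant positions.

Given this information at step $t$, a check is mixed with probability
$$p_t=\begin{cases}(n-d_t)/(n-1),&n\in\mathcal V_t,\\ d_t/(n-1),&n\notin\mathcal V_t.\end{cases}$$
In particular, $p_t\ge1/(n-1)$ when $0<d_t<n$.

Let $s=t-t_0+1$. Every age is at least $s$, so the inner minimum in $L_t$ grows by a factor of at most $1+1/s$ in one step. It is also at most $s/(2n)$. Consequently,
$$L_{t_0}=2,\qquad0\le L_{t+1}-L_t\le\frac1{2n},\qquad \frac{L_{t+1}}{L_t}\le\frac98.\tag{3}$$

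*Checks.* A regular check without vacancies costs $c_n$, which gives the first sum. Each calm check with a vacancy ends the live period with probability at least $1/(n-1)$. Such checks cost $O(m^2)$ in expectation altogether.

*Ordinary steps.* The regret of a regular ordinary step is
$$\sum_{i\le n-d_t}\mu_i-\sum_{i\in[n]\setminus\mathcal V_t}\mu_i\le\min\{y_t,\ (n-d_t)g_1\},\qquad y_t:=\sum_{i\in\mathcal V_t}g_i.$$
Call a live step *sparse* if $d_t\le n/2$, and *dense* otherwise. At a dense step, $p_t\ge(n-d_t)/(n-1)$, so
$$(n-d_t)g_1\le2g_1d_tp_t.\tag{4}$$

*First potential.* Let $\Theta_t=L_td_t\mathbf 1[t\text{ live}]$. By (3), its expected increment at a calm live step, before new departures, is at most
$$L_{t+1}d_t(1-p_t/L_t)-L_td_t\le\frac{d_t}{2n}-d_tp_t\le-\frac{d_tp_t}2.$$
At other live steps the increment is at most $1/2$. Each $j\in\mathcal J$ adds $L_{t_j}$, and $\Theta_{t_0}\le2n$. Put $\Sigma=\mathbb E\sum_{j\in\mathcal J}L_{t_j}$. Telescoping gives
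$$\mathbb E\sum_{t\text{ calm, live}}d_tp_t\le2\Sigma+4n+\mathbb EN.\tag{5}$$

*Second potential.* Put $\psi_i=\sum_{k=i}^ng_k\le ng_i$ and
$$\Phi_t=2L_t\sum_{i\in\mathcal V_t}\psi_i\cdot\mathbf 1[t\text{ sparse}].$$
A rotation changes $\sum_{i\in\mathcal V_t}\psi_i$ by $-y_t+\psi_1\mathbf 1[n\in\mathcal V_t]$. Let $q_t$ be the probability, given a check, that position $n$ is vacant and the check does not end the live period. By (3), the expected increment of $\Phi$ at a sparse step, before new departures, is at most
$$y_t-2y_t+\tfrac94\psi_1q_t.$$

If $t$ is calm and $n\in\mathcal V_t$, then $q_t\le(d_t-1)/(n-1)$ and $p_t\ge1/2$. Since $\psi_1\le(n-1)g_1$, every calm sparse step has $\psi_1q_t\le2g_1d_tp_t$. At other steps, $\psi_1q_t\le m$.

A departure that leaves the step sparse is uniform over at least $n/2$ positions. Since $\sum_i\psi_i=nG_n$, it adds at most $4G_nL_{t_j}$ to $\Phi$ in expectation. Also $\Phi_{t_0}\le4n^2$, and no sparse step follows a dense one. Telescoping gives
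$$\mathbb E\sum_{t\text{ sparse}}y_t\le4G_n\Sigma+\tfrac92g_1\,\mathbb E\sum_{t\text{ calm, sparse}}d_tp_t+O(m^2+m\,\mathbb EN).$$

Add (4) over calm dense steps and apply (5). Ordinary steps then cost at most $(4G_n+9g_1)\Sigma+O(m^2+m\,\mathbb EN)$. Finally, $4G_n+9g_1\le9W_n$. ∎

Now consider all exploitation plans with $n\ge2$ that start before the first violation. The leader of a later plan completes a sweep before her inspection. So each live period ends before the inspection of any later plan. In particular, live periods are disjoint, and each player belongs to at most one set $\mathcal J$.

**Lemma 9.** Summing over these plans,
$$\sum_{t\text{ live}}\sqrt{\lambda_t}\le2\sqrt{MT},\qquad\sum_{j\in\bigcup\mathcal J}\lambda_{t_j}^{-1/2}\le2\sqrt{2MT}.$$

*Proof.* The first bound uses the covering argument of the one-sided Hardy–Littlewood inequality. If $\lambda_t\ge y$, some interval $(t-a,t]$ contains at least $ya$ arrivals. Choose such an interval for the latest such $t$, then for the latest one not yet covered, and continue. The intervals are disjoint, so their total length is at most $M/y$. Hence the $i$-th largest $\lambda_t$ is at most $M/i$. Summing $\sqrt{M/i}$ over $i\le T$ proves the bound.

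For the second bound, fix $u>0$. List in order the plans that have some $j\in\mathcal J$ with $\lambda_{t_j}\le1/u$. For the $k$-th listed plan, let $t^k$ be one such time and let $o_k$ be its inspection time. Put $o_0=0$.

By Lemma 5(ii), a member of plan $k$ who is not a member of plan $k-1$ arrived after $o_{k-1}$. Her age at $t^k$ is at most $t^k-o_{k-1}$. By the definition of $\lambda$, there are at most $(t^k-o_{k-1})/u$ such members. Since $t^k<o_{k+1}$, each step lies in at most two of the intervals $(o_{k-1},t^k]$. The listed plans therefore have at most $2T/u$ distinct members.

It follows that the $i$-th largest $1/\lambda_{t_j}$ is at most $2T/i$. Summing $\sqrt{2T/i}$ over $i\le M$ completes the proof. ∎

**Proof of Lemma 3.** By Lemma 7(iv), $\kappa$ is within a factor $\beta=1.107$ of $\frac14\sqrt{c_n/W_n}$, including rounding. Hence
$$\frac{c_n}{L_t}\le4\beta\sqrt{\Gamma\lambda_t}+\frac{4m}{t-t_0+1},\qquad W_nL_t\le2m+\frac\beta4\sqrt{\Gamma/\lambda_t}.$$
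Sum Lemma 8 over the $O(M)$ plans, apply Lemma 9, and charge $m$ for each step that is not calm. This gives
$$\mathsf C\le\beta\Big(8+\tfrac{9\sqrt2}2\Big)\sqrt{\Gamma MT}+O(mMD).$$
The coefficient is less than 16. ∎

### B.5 Fixing the table

For a table $\mathcal T$, let $F(\mathcal T)$ be the expected regret with one modification: a run is charged $mT$ if a player looks up an index that no leader has drawn. Then $R(T)\le F(\mathcal T)$. No such lookup occurs on the good event, so $\mathbb E_{\mathcal T}F\le\mathsf A+\mathsf B+\mathsf C+1$.

Changing one entry affects this charge only if its index is drawn, which has probability at most $T^2/T^{11}$. Thus $F$ changes by at most $T^{-7}$. For a fixed instance and schedule, McDiarmid's inequality gives
$$\Pr_{\mathcal T}[F>\mathbb EF+1]\le e^{-2T^3}.$$

Because rewards are converted to Bernoulli variables, $F$ depends on the reward distributions only through their means. There are at most $T^{3T}$ schedules with $M\le T$. A grid of mesh $T^{-5}$ in $[0,1]^K$ has at most $T^{6T}$ points. Since $T^{9T}e^{-2T^3}<1$, one table satisfies $F\le\mathbb EF+1$ for all these schedules and grid points.

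Move each mean by at most $T^{-5}$ and couple the Bernoulli variables. For every table, $F$ changes by at most $((mT)^2+2mT)T^{-5}\le1$. The chosen table therefore satisfies $F\le\mathbb EF+3$ on every instance. Together with Lemmas 1–3, this proves Theorem 1. ∎

## Appendix C. Proofs of Theorems 2 and 3

### C.1 One block

Consider a block of $\ell\ge1$ steps with $n\ge2$ players and no further arrivals. With probability $1-p$, nobody leaves. Otherwise, draw a step $\tau\in[\ell]$ and a player $j^*$ uniformly and independently.

- In a block of **type 1**, player $j^*$ is absent from $\tau$ on.
- In a block of **type 2**, everyone except $j^*$ is absent from $\tau$ on.

Define
$$G_n'=\frac1n\sum_{i\le n}\left(i-\tfrac12\right)(\mu_1-\mu_{n+1-i}).$$

**Lemma 10.** For any algorithm and any earlier history, the expected regret of the block is at least
$$2\sqrt{p(1-p)\gamma\ell}-3n,$$
where $\gamma=c_nG_n^\circ$ for type 1 and $\gamma=c_nG_n'/2$ for type 2.

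*Proof.* Fix all reward draws and all randomness of the algorithm. Consider the *reference run* in which nobody leaves. Let $x_j(t)$ be the mean reward of player $j$ in this run, with value $0$ if she collides. Let $\rho_t$ be its regret at step $t$, and put $Z=\sum_t\rho_t$.

Sort the rewards as $x_{(1)}\ge\dots\ge x_{(n)}$. Then $x_{(i)}\le\mu_i$ for every $i$, so $\rho_t\ge\mu_i-x_{(i)}$. If $s\ge2$ players collide at step $t$, then
$$\rho_t\ge\sum_{i=n-s+1}^n\mu_i\ge sc_n/2.\tag{6}$$

*Type 1.* An *event* is a collision of exactly two players on an arm in the reference run. If there are $N$ events, (6) gives $Z\ge c_nN$. Let $\alpha_j(t)$ be the time since the last event involving $j$ at or before $t$, or $t$ if there is none.

Removing $j$ changes nobody else's observations until she would have taken part in an event. So for $\alpha_j(t)$ choices of $\tau\le t$, the other players' actions and rewards at $t$ agree with the reference run. The regret at $t$ is then $\rho_t+x_j(t)-\mu_n$. This is at least $g_i=\mu_i-\mu_n$ if $j$ has the $i$-th largest reward.

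Sort the $\alpha_j(t)$ increasingly. By the rearrangement inequality, the expected regret given a departure is at least
$$\frac1{n\ell}\sum_t\sum_i\alpha_{(i)}(t)g_i.$$
Each event involves two players, so $\alpha_{(i)}(t)\ge A_{\lceil i/2\rceil}(t)$ in the notation of Lemma 12. Apply that lemma with $z_k=g_{2k-1}+g_{2k}$, where $g_i=0$ for $i>n$. The last display is at least $G_n^\circ\ell/(N+n)-1$. The regret of the block is therefore at least
$$(1-p)c_n(N+n)+\frac{pG_n^\circ\ell}{N+n}-2n-1.$$
The AM–GM inequality gives the claim.

*Type 2.* Now count each colliding player at each step as one event. Then $Z\ge c_nN/2$ and $\alpha_{(i)}(t)\ge A_i(t)$. A lone survivor $j$ follows the reference run until her next event. For $\alpha_j(t)$ choices of $\tau$, her regret at $t$ is $\mu_1-x_j(t)$. This is at least $\mu_1-\mu_i$ if she has the $i$-th largest reward.

Apply rearrangement and Lemma 12 with $z_i=\mu_1-\mu_{n+1-i}$. The expected regret given a departure is at least $G_n'\ell/(N+n)-1$. Conclude as for type 1. ∎

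### C.2 Proof of Theorem 2

Choose $n$ attaining $\Gamma$. Use $J$ independent blocks of length $\lfloor T/J\rfloor$ with $p=1/2$, replacing departed players at the start of the next block. For type 1, take $J=M-n\ge M/2$. For type 2, take $J=\lfloor M/n\rfloor\ge M/(2n)$. Either choice uses at most $M$ players.

We have $\sqrt{\lfloor x\rfloor}\ge\sqrt x-1$ and $\sqrt\gamma\le n$. By Lemma 10, the expected regret is at least $\sqrt{\gamma JT}-4nJ$. This also holds trivially if $T<J$. The better of the two types gives at least
$$\sqrt{\tfrac12c_nMT\max\{G_n^\circ,\ G_n'/(2n)\}}-4mM.$$

Termwise comparison gives $G_n\le4G_n^\circ$. Moreover,
$$\frac{G_n'}n+G_n\ge\frac1n\sum_{k\le n}\frac{n-k+1/2}{n}\big[(\mu_1-\mu_k)+(\mu_k-\mu_n)\big]=\frac{\mu_1-\mu_n}2.$$
Hence $W_n\le2G_n'/n+3G_n\le16\max\{G_n^\circ,G_n'/(2n)\}$. The expected regret is thus at least $\sqrt{\Gamma MT/32}-4mM$. The random schedule is independent of the run, so some fixed schedule attains this bound. ∎

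### C.3 Proof of Theorem 3

*Lower bound.* Choose $n$ attaining $\Gamma^\circ$ and fix $p\in(0,1)$. We may take $\delta$ to be an integer. Use $J=\lfloor(1-p)(M-n)/p\rfloor$ blocks of type 1, each of length $\ell=\lfloor T/J\rfloor-2\delta\sim T/J$. Precede each block by $2\delta$ steps, with any replacement arriving after the first $\delta$ of them. Suppress departures once $M-n$ have occurred.

This schedule is $\delta$-separated and uses at most $M$ players. By Chebyshev's inequality, the cap is reached with probability $o(1)$. Lemma 10 applies to each block that begins below the cap. The total regret is at least
$$(1-o(1))\,2J\sqrt{p(1-p)\Gamma^\circ\ell}-3nJ=\big(2(1-p)-o(1)\big)\sqrt{\Gamma^\circ MT}.$$
Now let $p\downarrow0$.

*Upper bound.* Run RAC with $\theta=\min\{1/10,(M\log^2T/T)^{1/4}\}$ and the following exploitation plan for $n\ge2$. Let $\hat G^\circ$ be the plug-in estimate of $G_n^\circ$, and set
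$$L=2+\Big\lfloor\sqrt{\hat cT/(\hat G^\circ M)}\Big\rfloor.$$
Initial positions are uniformly random. Checks occur every $L$ steps, with an independent uniform offset. In a check, positions $n-1$ and $n$ share one of their two arms. They then move to positions 1 and 2, and every other position $i$ moves to $i+2$.

The leader sends $L$, the permutation and the offset directly, so no table is needed. Sections B.1–B.3 apply unchanged and give
$$\mathsf A+\mathsf B=O(M\log T/\theta)=o(\sqrt{MT}).$$
As in Lemma 7(iv), $L=(1+o(1))\sqrt{c_nT/(G_n^\circ M)}$. Checks without vacancies therefore cost at most $(1+o(1))\sqrt{\Gamma^\circ MT}+O(M)$ in total.

It remains to bound the cost of vacancies. For a clean plan, let $\tau$ be the next change time. For any other plan, let $\tau=t_0$; a change then occurred during its meeting. Since $mL+D=o(\delta)$, no further arrival or departure occurs within $mL+2D$ steps after $\tau$. There are two cases at $\tau$.

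If some active player is not executing the plan, Lemma 6 shows that the plan has no further regular step.

Otherwise exactly one member is missing. Her position is checked within $nL$ steps, her partner calls, and Lemma 6 again excludes later regular steps. Whether this case occurs is independent of the permutation and the offset. So her position at $\tau$ is uniform, and the expected wait for the next rotation is less than $L/2$.

The vacancy costs $g_i$ per ordinary step in position $i$. It reaches position $i$ from exactly $\lceil i/2\rceil-1$ other starting positions, and then stays for at most $L$ steps. Its expected cost is therefore at most
$$\frac Ln\sum_{i\le n}\Big(\frac12+\Big\lceil\frac i2\Big\rceil-1\Big)g_i+O(m^2)=LG_n^\circ+O(m^2)\le(1+o(1))\sqrt{\Gamma^\circ T/M}.$$

Each departure is charged to at most one plan, because a player who leaves a running clean plan attends no later meeting. Summing over at most $M$ departures and adding the cost of checks proves the theorem. ∎

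## Appendix D. Technical Lemmas

**Lemma 11 (standard inequalities).**

- *Hoeffding.* The average of $N$ independent $[0,1]$ variables deviates from its mean by more than $x$ with probability at most $2e^{-2Nx^2}$.
- *Chernoff.* If each of $N$ indicators has conditional mean at least $q$ given the earlier ones, their sum is below $Nq/2$ with probability at most $e^{-Nq/8}$.
- *McDiarmid.* If a function $F$ of $N$ independent variables changes by at most $c$ when one variable changes, then $\Pr[F>\mathbb EF+x]\le e^{-2x^2/(Nc^2)}$.

**Lemma 12.** Let $N$ events occur at times $e_1\le\dots\le e_N$ in $[\ell]$, and add $n$ events at time $0$. Let $A_k(t)$ be the time since the $k$-th latest event at or before $t$. For $z_1\ge\dots\ge z_n\ge0$,
$$\sum_{t=1}^\ell\sum_{k=1}^nz_kA_k(t)\ge\frac{\ell^2}{N+n}\sum_{k=1}^n\left(k-\tfrac12\right)z_k-\ell\sum_{k=1}^nz_k.$$

*Proof.* By linearity, it suffices to treat $z_k=\mathbf 1[k\le r]$ for $r\le n$. Put $e_i=0$ for $i\le0$ and $e_i=\ell$ for $i>N$. At a real time $x\in[0,\ell)$, event $i$ is among the $r$ latest exactly when $e_i\le x<e_{i+r}$. Therefore
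$$\int_0^\ell\sum_{k\le r}A_k(x)\,dx=\frac12\sum_{i=1-r}^N(e_{i+r}-e_i)^2\ge\frac{r^2\ell^2}{2(N+r)}.$$
The inequality is Cauchy–Schwarz, since the $N+r$ differences sum to $r\ell$. To finish, use $A_k(\lfloor x\rfloor)\ge A_k(x)-1$, $A_k(0)=0$ and $\sum_{k\le r}(k-\frac12)=r^2/2$. ∎
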